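\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On Necessary and Sufficient Conditions for MPEC Constraint Qualifications in Bilevel Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the regularization parameter $C$ of L1-loss support vector classification by cross-validation leads to a mathematical program with equilibrium constraints (MPEC). Li, Li and Zemkoho showed that its constraint system is always calm. They also gave sufficient conditions for MPEC-LICQ and MPEC-MFCQ-R, assuming that no validation point lies on its separating hyperplane. We remove this assumption and give necessary and sufficient conditions for MPEC-LICQ, NNAMCQ and MPEC-MFCQ-R, valid for all data at all feasible points. We deduce that verifying NNAMCQ is coNP-complete, even at a global minimizer and with a positive definite Gram matrix. Nevertheless, for almost all data NNAMCQ holds at every feasible point with $C>0$, so that calmness improves to the Aubin property.
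\end{abstract}

\noindent\textbf{Keywords:} bilevel optimization, MPEC, constraint qualifications, Aubin property, support vector classification

\section{Introduction}

Hyperparameter selection by cross-validation is a bilevel optimization problem: the lower level trains one model for each fold, and the upper level minimizes the validation error \cite{Bennett,Kunapuli}. When the training problems are replaced by their optimality conditions, the result is a mathematical program with equilibrium constraints (MPEC) \cite{LPR}.

The analysis of an MPEC rests on constraint qualifications (CQs) adapted to complementarity. The linear independence condition MPEC-LICQ and the tightened Mangasarian--Fromovitz condition MPEC-MFCQ-T are studied by Scheel and Scholtes \cite{SS}. Ye \cite{Ye} treats the no nonzero abnormal multiplier condition (NNAMCQ), which expresses the Aubin property of the constraint system. The relaxed condition MPEC-MFCQ-R of Ralph and Wright \cite{RaW} is weaker still, and Ward et al.\ \cite{Ward} use it to prove convergence of the Scholtes relaxation.

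Several papers verify such conditions for support vector classification (SVC). Q.~Li, Z.~Li and Zemkoho \cite{LLZ22} introduced the model considered here and proved a Mangasarian--Fromovitz type condition in which all coefficients are required to be nonnegative. Qian et al.\ \cite{Qian} obtained MPEC-MFCQ-R for a model with feature bounds, under assumptions that include positive definiteness. Kernel models are treated in \cite{Coniglio,Ward}.

The closest work is that of J.~Li, Q.~Li and Zemkoho \cite{LLZ}. For the model of \cite{LLZ22}, they show that calmness and two constant rank type conditions always hold \cite[Theorem 4.1]{LLZ}. They prove MPEC-MFCQ-R when the Gram matrix of the training points on the margin is positive definite \cite[Theorem 4.2]{LLZ}, and they give conditions under which MPEC-LICQ holds or fails \cite[Theorem 4.3]{LLZ}. The last two results assume that there is no \emph{tie}, that is, no validation point on the separating hyperplane of its fold. This is a real restriction. The classifiers depend continuously on $C$, so the validation error can change only at a tie. If no tie occurs for any $C>0$, then all positive values of $C$ are equally good.

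This paper makes three contributions. First, we determine exactly when each of MPEC-LICQ, NNAMCQ and MPEC-MFCQ-R holds, with no assumption on the data or the feasible point (Theorems \ref{thm:main} and \ref{thm:zero}). This strengthens \cite[Theorems 4.2 and 4.3]{LLZ} even in the absence of ties, and it supplies a hypothesis missing from \cite[Theorem 4.3(ii)]{LLZ}. Second, our criterion for NNAMCQ involves exponentially many signs, and we show that no polynomial-time test exists unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:hard}). Third, for almost all data, the calmness in \cite[Theorem 4.1]{LLZ} improves to the Aubin property at all feasible points with $C>0$, ties included (Theorem \ref{thm:generic}).

Section \ref{sec:cq} recalls the CQs. Section \ref{sec:char} presents the model, the characterizations and some counterexamples. Section \ref{sec:appl} applies the characterizations to complexity and to generic data, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

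\medskip
\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, $\one$ for a vector of ones, $x_+$ for the componentwise positive part, and $\|\cdot\|$ for the Euclidean or spectral norm. The submatrix of $B$ with rows in $J$ is $B_J$, and $M_{X,Y}$ has rows in $X$ and columns in $Y$. A matrix without rows has full row rank. The dual of a cone $\mathcal K$ is $\mathcal K^*=\{y\mid y^\top d\ge0\ \forall d\in\mathcal K\}$.

\section{Constraint Qualifications and Abnormal Multipliers}\label{sec:cq}

We need only MPECs of the form
\begin{equation}\label{mpec}
\min_v\ f(v)\quad\text{s.t.}\quad 0\le H(v)\perp G(v)\ge0, \tag{MPEC}
\end{equation}
with $G$ and $H$ affine. At a feasible point $v$, the pair with index $i$ is \emph{biactive} if $G_i(v)=H_i(v)=0$. The set of these indices is $I_{GH}$.

\begin{definition}
An \emph{abnormal multiplier} at $v$ is a vector $(\gamma,\eta)$ such that
\[
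\sum_i\bigl(\gamma_i\nabla G_i(v)+\eta_i\nabla H_i(v)\bigr)=0,\qquad \gamma_iG_i(v)=\eta_iH_i(v)=0\quad\forall i.
\]
It is of \emph{type C}, \emph{type M} or \emph{type S} if every $i\in I_{GH}$ satisfies, respectively,
\[
\text{(C)}\ \ \gamma_i\eta_i\ge0;\qquad
\text{(M)}\ \ \gamma_i\eta_i=0\ \text{ or }\ \gamma_i,\eta_i>0;\qquad
\text{(S)}\ \ \gamma_i,\eta_i\ge0.
\]
\end{definition}

\begin{definition}[{\cite[Definitions 2.1, 2.3 and 2.5]{LLZ}}]
MPEC-LICQ holds at $v$ if zero is the only abnormal multiplier. NNAMCQ holds if zero is the only one of type M. MPEC-MFCQ-R holds if zero is the only one of type S.
\end{definition}

Type S implies type M, which implies type C. Hence
\[
\text{MPEC-LICQ}\ \Longrightarrow\ \text{NNAMCQ}\ \Longrightarrow\ \text{MPEC-MFCQ-R}.
\]
Three further conditions in \cite{LLZ} coincide with members of this chain. Since \eqref{mpec} has no ordinary inequality constraints, MPEC-MFCQ-T is the same as MPEC-LICQ. The generalized condition MPEC-GMFCQ is equivalent to NNAMCQ \cite[Proposition 2.1]{Ye}. Finally, put $\Pi=\{(g,h)\mid 0\le g\perp h\ge0\}$ and
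\[
\Phi(y)=\{v\mid (G(v),H(v))+y\in\Pi\}.
\]
This mapping has the \emph{Aubin property} at $(0,v)$ if, for some $L$, we have $\operatorname{dist}(\tilde v,\Phi(y'))\le L\|y-y'\|$ for all $y,y'$ near $0$ and all $\tilde v\in\Phi(y)$ near $v$. Calmness requires this only for $y'=0$. By the Mordukhovich criterion \cite[Theorem 9.40]{RW}, the Aubin property holds if and only if the transposed Jacobian of $(G,H)$ annihilates no nonzero limiting normal to $\Pi$ at $(G(v),H(v))$. This is NNAMCQ.

\section{Characterizations for Bilevel Hyperparameter Optimization}\label{sec:char}

\subsection{The Model}

Let $(x_k,y_k)\in\R^n\times\{\pm1\}$, $k\in[N]$, be the data. They enter the model only through the vectors $s_k=y_kx_k$, which we call the \emph{samples}. The set $[N]$ is divided into $T\ge2$ validation sets $\mathcal V_1,\dots,\mathcal V_T$ of equal size. In fold $t$, the classifier $w^t$ minimizes
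\[
\frac12\|w\|^2+C\sum_{k\notin\mathcal V_t}(1-s_k^\top w)_+ .
\]
Let $A^t$ have the rows $s_k^\top$, $k\in\mathcal V_t$, and let $B^t$ have the rows $s_k^\top$, $k\notin\mathcal V_t$. Put $A=\operatorname{diag}(A^1,\dots,A^T)$ and $B=\operatorname{diag}(B^1,\dots,B^T)$. Their rows are denoted by $a_j^\top$, $j\in Q_u$, and $b_i^\top$, $i\in Q_l$. The problem studied in \cite{LLZ22,LLZ} is
\begin{equation}\label{bho}
\begin{aligned}
\min_{v=(C,\zeta,z,\alpha,\xi)}\quad&\tfrac1N\one^\top\zeta\\
\text{s.t.}\quad&0\le\zeta\perp AB^\top\alpha+z\ge0,\\
&0\le z\perp\one-\zeta\ge0,\\
&0\le\alpha\perp BB^\top\alpha-\one+\xi\ge0,\\
&0\le\xi\perp C\one-\alpha\ge0.
\end{aligned}\tag{BHO-SVM}
\end{equation}
The last two constraints force $C\ge0$. They are the optimality conditions of the dual training problem
\begin{equation}\label{dual}
\min\ \tfrac12\|B^\top\alpha\|^2-\one^\top\alpha\quad\text{s.t.}\quad 0\le\alpha\le C\one .
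\end{equation}

Let $v$ be feasible with $C>0$, and put $w=B^\top\alpha=(w^1,\dots,w^T)$. The sets of ties and of training points on the margin are
\[
Z=\{j\in Q_u\mid a_j^\top w=0\},\qquad E=\{i\in Q_l\mid b_i^\top w=1\}.
\]
We split $E$ into
\[
F=\{i\in E\mid 0<\alpha_i<C\},\qquad \Lambda=\{i\in E\mid\alpha_i\in\{0,C\}\}.
\]
In the notation of \cite{LLZ}, $E=\Lambda_1\cup\Lambda_3$, $F=\Lambda_3^+$ and $\Lambda=\Lambda_1\cup\Lambda_3^c$. For $i\in\Lambda$, let $\varepsilon_i=1$ if $\alpha_i=0$ and $\varepsilon_i=-1$ if $\alpha_i=C$. For $J\subseteq E$ such that $B_J$ has full row rank, define
\[
p_J=B_J^\top(B_JB_J^\top)^{-1}\one,\qquad p_\emptyset=0.
\]
This is the orthogonal projection of $w$ onto the row space of $B_J$. We also use the polyhedral cones
\[
\mathcal K=\{d\mid B_Fd=0,\ \varepsilon_ib_i^\top d\ge0\ \forall i\in\Lambda\},\qquad
\mathcal D=\mathcal K\cap(\R w+\mathcal K^*).
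\]
By Farkas' lemma, $\mathcal K^*$ consists of the vectors $\sum_{i\in E}\mu_ib_i$ with $\varepsilon_i\mu_i\ge0$ for all $i\in\Lambda$.

\subsection{Necessary and Sufficient Conditions}

\begin{theorem}\label{thm:main}
Let $v$ be a feasible point of \eqref{bho} with $C>0$.
\begin{itemize}
\item[\textup{(i)}] MPEC-LICQ holds at $v$ if and only if $B_F$ has full row rank and one of the following holds:
\begin{itemize}
\item[\textup{(a)}] $Z=\emptyset$ and $\Lambda=\emptyset$;
\item[\textup{(b)}] $Z=\emptyset$, $\Lambda=\{i\}$ and $b_i^\top p_F\ne1$;
\item[\textup{(c)}] $Z=\{j\}$, $\Lambda=\emptyset$ and $a_j^\top p_F\ne0$.
\end{itemize}
\item[\textup{(ii)}] NNAMCQ holds at $v$ if and only if $B_E$ has full row rank and one of the following holds:
\begin{itemize}
\item[\textup{(a)}] $Z=\emptyset$;
\item[\textup{(b)}] $Z=\{j\}$, and the numbers $a_j^\top p_J$, $F\subseteq J\subseteq E$, are all positive or all negative.
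\end{itemize}
In that case there is not even a nonzero abnormal multiplier of type C.
\item[\textup{(iii)}] MPEC-MFCQ-R holds at $v$ if and only if $\alpha$ is the only solution of \eqref{dual} and, for every $r\in\R^Z$, some $d\in\mathcal D$ satisfies, for all $j\in Z$,
\begin{equation}\label{reach}
a_j^\top d\ge r_j\ \text{ if }\zeta_j=0,\qquad
a_j^\top d=r_j\ \text{ if }0<\zeta_j<1,\qquad
a_j^\top d\le r_j\ \text{ if }\zeta_j=1.
\end{equation}
\end{itemize}
\end{theorem}

Appendix \ref{app:main} contains the proof. Condition \eqref{reach} is void when $Z=\emptyset$. If $\zeta_j=0$ for all $j\in Z$, it says that $A_Zd>0$ for some $d\in\mathcal D$. The remaining feasible points are covered by the next result, proved in Appendix \ref{app:zero}.

\begin{theorem}\label{thm:zero}
Let $v$ be a feasible point of \eqref{bho} with $C=0$, and put $c=AB^\top\one$. Then MPEC-LICQ and NNAMCQ fail at $v$. MPEC-MFCQ-R holds at $v$ if and only if $\xi=\one$ and every $j\in Q_u$ satisfies either $c_j>0$ and $\zeta_j=0$, or $c_j<0$ and $\zeta_j=1$.
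\end{theorem}

\begin{remark}
Suppose that $Z=\emptyset$, as in \cite{LLZ}. The hypothesis of \cite[Theorem 4.2]{LLZ} is that $B_EB_E^\top$ is positive definite, and its conclusion is MPEC-MFCQ-R. By Theorem \ref{thm:main}, this hypothesis is equivalent to the stronger NNAMCQ, while MPEC-MFCQ-R is equivalent to uniqueness of $\alpha$. Next, let $P_F$ project onto the row space of $B_F$. The scalar $\Gamma_{\mathrm{sub}}$ in \cite[Theorem 4.3(iii)]{LLZ} is
\[
b_i^\top(I-P_F)\sum_{l:\,\alpha_l=C}b_l=\frac1C\,b_i^\top(I-P_F)w=\frac{1-b_i^\top p_F}{C}.
\]
So the sufficient condition given there is case (i)(b), and it is also necessary.
\end{remark}

\begin{remark}
The parts of Theorem \ref{thm:main} without ties have classical counterparts. Kyparisis \cite{Kyp} characterized unique multipliers by a strict Mangasarian--Fromovitz condition. Gfrerer and Ye \cite[Proposition 5]{GY} showed that multiple lower-level multipliers rule out MPEC-MFCQ-T when the lower-level constraints do not involve the upper-level variable. Nondegeneracy is known to be necessary for the Aubin property of KKT systems \cite{DR,KK}. The sign condition (ii)(b) is a form of Robinson's coherent orientation \cite{Rob}, and our proof of its sufficiency uses a determinant argument familiar from interval matrices \cite{Rohn}.
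\end{remark}

\subsection{Some Counterexamples}

\begin{example}[Strict complementarity does not imply MPEC-LICQ]\label{ex:dup}
Let $T=2$, $n=1$ and $s_1=\dots=s_4=1$. The point with $C=1$, $\alpha=\frac12\one$, $\xi=0$ and $\zeta=z=0$ is feasible, with $w=(1,1)$ and $Z=I_{GH}=\emptyset$. The matrix $B_F=B$ has four rows and rank two, so MPEC-LICQ fails. Thus \cite[Theorem 4.3(ii)]{LLZ}, which asserts MPEC-LICQ whenever $I_{GH}=\emptyset$, needs $B_FB_F^\top$ to be positive definite. The proof in \cite{LLZ} does use this property.
\end{example}

\begin{example}[MPEC-MFCQ-R does not require positive definiteness]
In Example \ref{ex:dup}, change $C$ to $\frac12$. In each fold the two components of a dual solution must sum to $1$, so $\alpha=\frac12\one$ is now unique. Hence MPEC-MFCQ-R holds, although $B_EB_E^\top$ is singular and NNAMCQ fails.
\end{example}

\begin{example}[With ties, positive definiteness is not sufficient]
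Let $T=2$, $s_1=(1,0)^\top$ and $s_2=(0,1)^\top$. Take $C=2$, $\alpha=\one$, $\xi=0$ and $\zeta=z=0$. Then $BB^\top=I$, $F=Q_l$, $Z=Q_u$ and $\mathcal D=\{0\}$. Hence MPEC-MFCQ-R fails.
\end{example}

\section{Applications to Complexity and Generic Data}\label{sec:appl}

\subsection{Complexity of Verification}

Suppose that rational data and a rational feasible point are given. MPEC-LICQ is a rank test, and MPEC-MFCQ-R reduces to a rank test and a linear program, so both can be checked in polynomial time. For general complementarity systems, the Aubin property is known to be hard to check, because it contains the P-matrix problem \cite{Coxson,DR}. That argument does not apply to the training problem, whose matrix $BB^\top$ is symmetric. Indeed, by Theorem \ref{thm:main}, NNAMCQ can be checked in polynomial time whenever $|Z|\ne1$. A single tie changes this.

\begin{theorem}\label{thm:hard}
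Consider the problem of deciding whether NNAMCQ holds at a given feasible point of \eqref{bho}, and let $\ell$ be the length of the input.
\begin{itemize}
\item[\textup{(i)}] The problem is coNP-complete in the strong sense. This remains true when $T=2$, $BB^\top$ is positive definite, and the point is a global minimizer at which MPEC-MFCQ-R holds.
\item[\textup{(ii)}] The problem can be solved in time $2^n\ell^{O(1)}$, where $n$ is the number of features. It cannot be solved in time $2^{o(n)}\ell^{O(1)}$ unless the exponential time hypothesis fails.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:hard}.

\subsection{The Aubin Property for Almost All Data}

Jiang et al.\ \cite{Jiang} show that, in general bilevel programs, small perturbations yield the usual lower-level regularity conditions at almost every value of the upper-level variable, but not necessarily at every value. The next theorem, proved in Appendix \ref{app:generic}, covers every value of $C$ at once. Only the samples are varied, and each sample occurs in all $T$ folds, so the folds cannot be perturbed independently.

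\begin{theorem}\label{thm:generic}
Fix $n$, $N$ and the validation sets.
\begin{itemize}
\item[\textup{(i)}] There is a nonzero polynomial $\Delta$ such that the following holds whenever $\Delta(s_1,\dots,s_N)\ne0$. NNAMCQ, and hence the Aubin property, holds exactly on the set of feasible points of \eqref{bho} with $C>0$. MPEC-MFCQ-R holds exactly on the closure of this set.
\item[\textup{(ii)}] If $T\ge3$, there is a nonempty open set of data for which MPEC-LICQ fails at a feasible point with $C>0$.
\end{itemize}
\end{theorem}

Part (i) applies with probability one if $(x_1,\dots,x_N)$ has a density, whatever the labels are. By part (ii), NNAMCQ cannot be replaced there by MPEC-LICQ or MPEC-MFCQ-T.

\section{Conclusions}\label{sec:concl}

We have determined exactly where MPEC-LICQ, MPEC-MFCQ-T, NNAMCQ, MPEC-GMFCQ, the Aubin property and MPEC-MFCQ-R hold for \eqref{bho}. Validation points on a separating hyperplane make the Aubin property coNP-complete to verify, but for almost all data they do not destroy it at any $C>0$. Theorems \ref{thm:main} and \ref{thm:zero} allow arbitrary samples, so they also cover a fixed kernel or a constant feature; Theorem \ref{thm:generic}(i) makes no claim for such restricted data. Our criterion for NNAMCQ uses the fact that there is one hyperparameter, and we leave the case of several hyperparameters open.

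\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $H^q$ and $G^q$ be the left and right members of the $q$-th constraint of \eqref{bho}, with multipliers $\eta^q$ and $\gamma^q$. Write $\lambda=\gamma^1$, $\mu=\gamma^3$ and
\[
u=A^\top\lambda+B^\top\mu .
\]
The components of the abnormal multiplier equation along $C,\zeta,z,\alpha,\xi$ are
\begin{equation}\label{components}
\one^\top\gamma^4=0,\qquad \eta^1=\gamma^2,\qquad \eta^2=-\lambda,\qquad Bu=\gamma^4-\eta^3,\qquad \eta^4=-\mu .
\end{equation}
Since $\zeta_j$ and $1-\zeta_j$ cannot both vanish, $\eta^1=\gamma^2=0$.

At any feasible point, $z\ge(-Aw)_+$. If $z_j>0$, then $\zeta_j=1$ and so $z_j=-a_j^\top w$. Thus $z=(-Aw)_+$, and $G_j^1$ and $H_j^2$ both vanish exactly when $j\in Z$. The first pair is biactive at $j$ exactly when $j\in Z$ and $\zeta_j=0$, and its multipliers are $(\lambda_j,0)$. The second is biactive exactly when $j\in Z$ and $\zeta_j=1$, and its multipliers are $(0,-\lambda_j)$. These pairs always satisfy (C) and (M). They satisfy (S) exactly when $\lambda_Z$ lies in
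\[
\mathcal L=\{\lambda\in\R^Z\mid\lambda_j\ge0\text{ if }\zeta_j=0,\ \ \lambda_j\le0\text{ if }\zeta_j=1\}.
\]
All of this is valid for $C=0$ as well. For the rest of this appendix, let $C>0$.

\begin{lemma}\label{lem:reduce}
The abnormal multipliers correspond, by a linear bijection, to the pairs $(\lambda,\mu)$ such that $\lambda$ is supported on $Z$, $\mu$ is supported on $E$, and
\begin{equation}\label{reduced}
B_Fu=0,\qquad\one^\top\mu=0 .
\end{equation}
The multiplier is of type C or M if and only if all pairs
\begin{equation}\label{pairs}
(\varepsilon_i\mu_i,\ -\varepsilon_ib_i^\top u),\qquad i\in\Lambda,
\end{equation}
satisfy \textup{(C)} or \textup{(M)}, respectively. It is of type S if and only if these pairs are nonnegative and $\lambda_Z\in\mathcal L$.
\end{lemma}

\begin{proof}
Since $C>0$, the argument used for $z$ gives $\xi=(\one-Bw)_+$. Hence $G_i^3$ and $H_i^4$ both vanish exactly when $i\in E$, and $\alpha_i\in\{0,C\}$ for $i\notin F$. The third and fifth equations in \eqref{components} therefore determine $\eta^2$ and $\eta^4$, and amount to the stated supports of $\lambda$ and $\mu$. For these supports,
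\begin{equation}\label{euler}
w^\top u=\lambda^\top Aw+\mu^\top Bw=\one^\top\mu .
\end{equation}
The vector $\eta^3$ is supported where $\alpha_i=0$, and $\gamma^4$ where $\alpha_i=C$. So the fourth equation says that $B_Fu=0$, that $\eta_i^3=-b_i^\top u$ if $\alpha_i=0$, and that $\gamma_i^4=b_i^\top u$ if $\alpha_i=C$. It follows that $C\one^\top\gamma^4=\alpha^\top Bu=w^\top u$. By \eqref{euler}, the first equation becomes $\one^\top\mu=0$.

The third pair is biactive at $i$ exactly when $i\in\Lambda$ and $\alpha_i=0$, with multipliers $(\mu_i,-b_i^\top u)$. The fourth is biactive exactly when $i\in\Lambda$ and $\alpha_i=C$, with multipliers $(b_i^\top u,-\mu_i)$. Up to the order of their entries, these are the pairs \eqref{pairs}.
\end{proof}

From now on, $\lambda$ and $\mu$ have the supports in Lemma \ref{lem:reduce}, and we identify a multiplier with $(\lambda,\mu)$.

\begin{lemma}\label{lem:notie}
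The following statements are equivalent: $(0,\mu)$ is an abnormal multiplier of type C; it is one of type M; $B^\top\mu=0$. Moreover, a nonzero abnormal multiplier $(0,\mu)$ of type S exists if and only if \eqref{dual} has more than one solution.
\end{lemma}

\begin{proof}
If $(0,\mu)$ is of type C, then $u=B^\top\mu$ and $\|u\|^2=\sum_{i\in\Lambda}\mu_ib_i^\top u\le0$. Conversely, if $u=B^\top\mu=0$, then \eqref{reduced} holds by \eqref{euler}, and every pair \eqref{pairs} has a zero entry. This proves the equivalence. Hence $(0,\mu)$ is an abnormal multiplier of type S exactly when
\begin{equation}\label{kernel}
B^\top\mu=0,\qquad\varepsilon_i\mu_i\ge0\quad\forall i\in\Lambda .
\end{equation}
If $\mu\ne0$ satisfies \eqref{kernel}, then $\one^\top\mu=0$, so $\alpha+\theta\mu$ solves \eqref{dual} for small $\theta>0$. Conversely, let $\alpha'\ne\alpha$ solve \eqref{dual}. Strict convexity of the squared norm gives $B^\top\alpha'=w$. Thus the gradient of the objective is $Bw-\one$ at both solutions. Outside $E$ its entries are nonzero, and their signs force $\alpha_i'=\alpha_i$. So $\mu=\alpha'-\alpha$ is supported on $E$ and satisfies \eqref{kernel}.
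\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) If the rows of $B_F$ are dependent, Lemma \ref{lem:notie} gives a nonzero abnormal multiplier. Otherwise, $B_Fu=0$ is equivalent to
\[
\mu_F=-(B_FB_F^\top)^{-1}B_F\bigl(A^\top\lambda+B_\Lambda^\top\mu_\Lambda\bigr),
\]
and $\one^\top\mu=0$ becomes
\[
\sum_{i\in\Lambda}(1-b_i^\top p_F)\mu_i-\sum_{j\in Z}(a_j^\top p_F)\lambda_j=0 .
\]
This equation has only the zero solution if and only if it has no unknown, or exactly one unknown with a nonzero coefficient. These are cases (a)--(c).

\medskip
(ii) If the rows of $B_E$ are dependent, NNAMCQ fails by Lemma \ref{lem:notie}. Assume that they are independent. If $Z=\emptyset$, the same lemma excludes nonzero multipliers of type C.

Given $\lambda$ and $F\subseteq J\subseteq E$, let $\mu^J$ vanish outside $J$ and equal $-(B_JB_J^\top)^{-1}B_JA^\top\lambda$ on $J$. Put $u^J=A^\top\lambda+B^\top\mu^J$. Then
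\begin{equation}\label{vertex}
B_Ju^J=0,\qquad\one^\top\mu^J=-\lambda^\top Ap_J .
\end{equation}
Every pair \eqref{pairs} for $(\lambda,\mu^J)$ has a zero entry. Hence $(\lambda,\mu^J)$ is an abnormal multiplier of type M whenever $\lambda^\top Ap_J=0$. If $|Z|\ge2$, this equation has a solution $\lambda\ne0$, so NNAMCQ fails.

It remains to treat $Z=\{j\}$. Regard $\lambda$ as a scalar, put $\sigma(J)=a_j^\top p_J$, and form $\mu^J$ and $u^J$ with $\lambda=1$.

\emph{Necessity of} (b). If some $\sigma(J)$ vanishes, we have just seen that NNAMCQ fails. Suppose that none vanishes and that both signs occur. Any two sets between $F$ and $E$ are connected by adding or removing one index at a time. So there are $J$ and $J'=J\cup\{i\}$ with $\sigma(J)\sigma(J')<0$. By \eqref{vertex}, for some $\theta\in(0,1)$ the vector $\mu=(1-\theta)\mu^J+\theta\mu^{J'}$ makes $(1,\mu)$ a solution of \eqref{reduced}, with $u=(1-\theta)u^J+\theta u^{J'}$.

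We have $b_l^\top u=0$ for $l\in J$ and $\mu_l=0$ for $l\notin J'$. Thus every pair \eqref{pairs}, except possibly the $i$-th, has a zero entry. Furthermore,
\[
\|u^{J'}-u^J\|^2=(\mu^{J'}-\mu^J)^\top B(u^{J'}-u^J)=-\mu_i^{J'}\,b_i^\top u^J ,
\]
and therefore
\[
\mu_i\,b_i^\top u=\theta(1-\theta)\,\mu_i^{J'}\,b_i^\top u^J\le0 .
\]
So the entries of the $i$-th pair have a nonnegative product. One of $\pm(1,\mu)$ is then of type M, and NNAMCQ fails.

\emph{Sufficiency of} (b). Let $(\lambda,\mu)$ be an abnormal multiplier of type C. For $i\in\Lambda$ we have $\mu_ib_i^\top u\le0$, so there is $\theta_i\in[0,1]$ with $\theta_ib_i^\top u+(1-\theta_i)\mu_i=0$. For $i\in F$ the same equation holds with $\theta_i=1$. With $\Theta=\operatorname{diag}(\theta_i)_{i\in E}$, we obtain
\[
\Gamma(\theta)\begin{bmatrix}\mu_E\\ \lambda\end{bmatrix}=0,\qquad
\Gamma(\theta)=\begin{bmatrix}\Theta B_EB_E^\top+I-\Theta&\Theta B_Ea_j\\ \one^\top&0\end{bmatrix}.
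\]
Each $\theta_i$ enters affinely and in one row only. Hence $\det\Gamma(\theta)$ is a convex combination of the determinants at the indicator vectors of the sets $J$ with $F\subseteq J\subseteq E$. At such a vector, the rows indexed by $E\setminus J$ are the corresponding rows of the identity, so the determinant is
\[
\det\begin{bmatrix}B_JB_J^\top&B_Ja_j\\ \one^\top&0\end{bmatrix}=-\det(B_JB_J^\top)\,\sigma(J).
\]
By (b), these numbers are all positive or all negative. Thus $\Gamma(\theta)$ is nonsingular and $(\lambda,\mu)=0$.

\medskip
(iii) By Lemma \ref{lem:reduce} and \eqref{euler}, $(\lambda,\mu)$ is an abnormal multiplier of type S exactly when
\[
\lambda_Z\in\mathcal L,\qquad\varepsilon_i\mu_i\ge0\quad\forall i\in\Lambda,\qquad -u\in\mathcal K\cap w^\perp .
\]
Since $-A^\top\lambda=-u+B^\top\mu$, a vector $\lambda$ can be completed to such a multiplier exactly when
\begin{equation}\label{polar}
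\lambda_Z\in\mathcal L,\qquad -A^\top\lambda\in(\mathcal K\cap w^\perp)+\mathcal K^*=\mathcal D^* .
\end{equation}
The last equality holds because $(\R w+\mathcal K^*)^*=\mathcal K\cap w^\perp$ and the dual of an intersection of polyhedral cones is the sum of their duals. By Lemma \ref{lem:notie}, MPEC-MFCQ-R therefore holds if and only if $\alpha$ is unique and \eqref{polar} forces $\lambda=0$.

Now \eqref{polar} says that $\lambda_Z$ lies in the dual of the polyhedral cone $\mathcal L^*-A_Z\mathcal D$. This dual is $\{0\}$ if and only if the cone is all of $\R^Z$. Equivalently, for every $r\in\R^Z$ there is $d\in\mathcal D$ with $A_Zd-r\in\mathcal L^*$, which is \eqref{reach}.
\end{proof}

\section{Proof of Theorem \ref{thm:zero}}\label{app:zero}

\begin{proof}
If $C=0$, then $\alpha=0$, $w=0$, $Z=Q_u$ and $\xi\ge\one$. Hence $\eta^4=0$, and $\mu=0$ by \eqref{components}. All components of $H^3$ and $G^4$ vanish. So the abnormal multipliers are parametrized by $(\lambda,\eta^3)$, with $\gamma^4=BA^\top\lambda+\eta^3$, subject only to
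\begin{equation}\label{zeroeq}
\sum_{j\in Q_u}c_j\lambda_j+\sum_{i\in Q_l}\eta_i^3=0 .
\end{equation}
The fourth pair is never biactive. The third is biactive at $i$ exactly when $\xi_i=1$, with multipliers $(0,\eta_i^3)$. Thus every solution of \eqref{zeroeq} is of type M. Since $|Q_l|\ge2$, a nonzero solution exists, and NNAMCQ and MPEC-LICQ fail.

A solution is of type S exactly when $\lambda\in\mathcal L$ and $\eta_i^3\ge0$ whenever $\xi_i=1$. Under the condition in the theorem, every term of \eqref{zeroeq} is then nonnegative and has a nonzero coefficient, so the solution is zero. If the condition fails, the sign restrictions allow a nonzero value of one unknown that makes its term nonpositive. Balance this term by a nonnegative value of a different unknown $\eta_i^3$, and set all other unknowns to zero. This gives a nonzero multiplier of type S.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

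\begin{proof}
\emph{Upper bounds.} Theorems \ref{thm:main}(ii) and \ref{thm:zero} give the answer in polynomial time unless $C>0$, $B_E$ has full row rank and $Z=\{j\}$. In that case, failure of NNAMCQ is certified by two sets $J,J'$ with $(a_j^\top p_J)(a_j^\top p_{J'})\le0$. So the problem is in coNP. By the block structure, $a_j^\top p_J$ depends only on the indices of $J$ in the fold of $j$. This fold contains at most $n$ indices of $E$, so at most $2^n$ numbers have to be computed.

\medskip
\emph{The combinatorial problem.} Given a graph on the vertex set $[k]$ and $\kappa\in[k]$, it is NP-complete to decide whether there is an independent set of size $\kappa$ \cite{GJ}. Under the exponential time hypothesis, this cannot be decided in time $2^{o(k)}$ \cite{IPZ}. Let $M$ be the identity minus the adjacency matrix, and let $\iota$ be the independence number. Then
\begin{equation}\label{indep}
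\max_{X,Y\subseteq[k]}\one^\top M_{X,Y}\one=\iota .
\end{equation}
Indeed, $\one^\top M_{X,Y}\one$ is at most $|X\cap Y|$ minus the number of edges inside $X\cap Y$. Deleting one endpoint of each such edge shows that this is at most $\iota$. Equality holds when $X=Y$ is a maximum independent set.

\medskip
\emph{The data.} Let $n=4k+3$, and denote the standard basis of $\R^n$ by
\[
e_0,\ e_*,\ e_\sharp,\quad e_1,\dots,e_k,\quad g_1,\dots,g_k,\quad h_1,\dots,h_{2k}.
\]
Put $\delta=1/(2k^2)$ and $C=k+4$. With all sums taken over $[k]$, define
\begin{gather*}
\tilde g_l=g_l+\delta\sum_iM_{il}e_i,\qquad
\varphi=\sum_ie_i-\delta\sum_l(M\one)_l\,g_l,\qquad
\psi=\sum_lg_l,\\
w^1=e_0+\psi+e_*,\qquad w^2=w^1+e_\sharp,\qquad
a=\delta(\kappa-\tfrac12)e_0+\varphi+\rho e_*+2e_\sharp,
\end{gather*}
where $\rho=-\delta(\kappa-\frac12)-\varphi^\top\psi$. For $i,l\in[k]$ we have
\begin{equation}\label{products}
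\varphi^\top e_i=1,\qquad\varphi^\top\tilde g_l=0,\qquad\psi^\top e_i=0,\qquad\psi^\top\tilde g_l=1 .
\end{equation}
The following table lists the $2k+2$ training samples of each fold and their dual variables. The training set of each fold is the validation set of the other.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|c|c|c}
\text{fold}&\text{training sample }s&\alpha&s^\top w^1&s^\top w^2\\ \hline
1&e_0&1&1&1\\
1&e_0+e_i,\ i\in[k]&0&1&1\\
1&\tilde g_l,\ l\in[k]&0&1&1\\
1&(w^1-e_0)/C&C&\frac{k+1}{k+4}&\frac{k+1}{k+4}\\ \hline
2&a&0&0&2\\
2&w^2/(k+3)&k+3&\frac{k+2}{k+3}&1\\
2&w^1+h_l,\ l\in[2k]&0&k+2&k+2
\end{array}
\]
The table shows that $B^\top\alpha=w=(w^1,w^2)$, and that $\xi=(\one-Bw)_+$ and $\zeta=z=0$ complete a feasible point. Its objective value is zero, so it is a global minimizer. The training samples of each fold are linearly independent, so $BB^\top$ is positive definite. All numerators and denominators are bounded by a polynomial in $k$.

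The only tie is $a$. The set $F$ consists of the indices of $e_0$ and $w^2/(k+3)$. The set $\Lambda$ consists of those of the samples $e_0+e_i$ and $\tilde g_l$, all with $\varepsilon=1$.

\medskip
\emph{The signs.} A set $F\subseteq J\subseteq E$ is specified by the sets $X,Y\subseteq[k]$ of the samples $e_0+e_i$ and $\tilde g_l$ that it contains. The component of $p_J$ in the first fold is the projection of $w^1$ onto
\[
\R e_0\ \oplus\ \operatorname{span}\{e_i\mid i\in X\}\ \oplus\ \operatorname{span}\{\hat g_l\mid l\in Y\},\qquad
\hat g_l=\tilde g_l-\delta\sum_{i\in X}M_{il}e_i .
\]
These three subspaces are mutually orthogonal, and $w^1$ is orthogonal to the second. The Gram matrix of the $\hat g_l$ is $I+\delta^2W^\top W$, where $W=M_{[k]\setminus X,Y}$. By \eqref{products}, $\hat g_l^\top w^1=1$ and $a^\top\hat g_l=-\delta\sum_{i\in X}M_{il}$. So the number in Theorem \ref{thm:main}(ii)(b) is
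\[
\sigma(J)=\delta\Bigl(\kappa-\tfrac12-\one^\top M_{X,Y}(I+\delta^2W^\top W)^{-1}\one\Bigr).
\]
Every submatrix of $M$ has norm at most $k$. Hence $\|(I+\delta^2W^\top W)^{-1}-I\|\le\delta^2k^2$, and
\[
\Bigl|\sigma(J)/\delta-\bigl(\kappa-\tfrac12-\one^\top M_{X,Y}\one\bigr)\Bigr|\le\sqrt k\cdot k\cdot\delta^2k^2\cdot\sqrt k=\tfrac14 .
\]
Since $\one^\top M_{X,Y}\one$ is an integer, $\sigma(J)>0$ if and only if $\one^\top M_{X,Y}\one<\kappa$. In particular, $\sigma(F)>0$. By \eqref{indep} and Theorem \ref{thm:main}(ii), NNAMCQ holds if and only if $\iota<\kappa$. As $n=4k+3$, both lower bounds follow.

\medskip
\emph{MPEC-MFCQ-R.} The solution $\alpha$ is unique because $BB^\top$ is positive definite. Let $d=(d^1,0)$, where
\[
d^1=\sum_ie_i+\sum_l\tilde g_l=-ke_0+\sum_i(e_0+e_i)+\sum_l\tilde g_l .
\]
The second expression shows that $d\in\mathcal K^*$. Also $B_Fd=0$, and since $\delta k\le\frac12$,
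\[
(e_0+e_i)^\top d^1=1+\delta(M\one)_i\ge\tfrac12,\qquad
\tilde g_l^\top d^1=1+\delta(M\one)_l+\delta^2(M^2\one)_l\ge\tfrac14 .
\]
Thus $d\in\mathcal D$. As $a^\top d^1=k>0$ and $\zeta=0$, Theorem \ref{thm:main}(iii) gives MPEC-MFCQ-R.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

In this appendix, indices refer to samples and all vectors lie in $\R^n$. Let $F,U\subseteq[N]$ be disjoint, with the samples in $F$ linearly independent, and let $P_F$ project orthogonally onto their span. Let $p_F$ be the vector in this span with $s_k^\top p_F=1$ for all $k\in F$, and put
\[
q_{F,U}=(I-P_F)\sum_{k\in U}s_k .
\]
For $|F|\le n$, both vectors are rational functions of the data, and they are orthogonal to each other. They describe the linear pieces of the regularization path; compare \cite{Hastie}. Call $(j,F,U)$ \emph{admissible} if $\{j\}$, $F$ and $U$ are disjoint, $1\le|F|<n$ and $U\ne\emptyset$. For such a triple, define
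\[
R_{j,F,U}=-\frac{s_j^\top q_{F,U}}{s_j^\top p_F}.
\]

\begin{lemma}\label{lem:generic}
There is a nonzero polynomial $\Delta$ such that all data with $\Delta\ne0$ have the following properties.
\begin{itemize}
\item[\textup{(G1)}] Any $n$ or fewer samples are linearly independent, and no $n+1$ samples lie on an affine hyperplane.
\item[\textup{(G2)}] Let $\{j\}$, $F$ and $U$ be disjoint, with $|F|\le n$. Then $s_j^\top p_F\ne1$. If $F\ne\emptyset$, then $s_j^\top p_F\ne0$. If $|F|<n$ and $U\ne\emptyset$, then $s_j^\top q_{F,U}\ne0$.
\item[\textup{(G3)}] If $(j,F,U)$ is admissible and $i\notin F\cup\{j\}$, then $R_{j,F,U}\ne s_i^\top q_{F,U}/(1-s_i^\top p_F)$.
\item[\textup{(G4)}] If $(j,F,U)$ and $(j',F',U')$ are admissible and $j\ne j'$, then $R_{j,F,U}\ne R_{j',F',U'}$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many requirements, and each says that a rational function of the data does not vanish. It suffices to show that none of these functions is identically zero. We then take for $\Delta$ the product of their numerators and denominators.

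For (G1), the functions are the usual determinants. For (G2), the vectors $p_F$ and $q_{F,U}$ do not depend on $s_j$. Moreover, $p_F\ne0$ if $F\ne\emptyset$, and $q_{F,U}$ is not identically zero if $|F|<n$ and $U\ne\emptyset$.

Work now on the open dense set where (G1) and (G2) hold. The function $R=R_{j,F,U}$ depends on $s_j$, since its derivative with respect to $s_j$ in the direction $q_{F,U}$ is $-\|q_{F,U}\|^2/s_j^\top p_F\ne0$. The other function in (G3) does not depend on $s_j$. This settles (G3).

For (G4), suppose that $R$ and $R'=R_{j',F',U'}$ are identical. Then $R'$ depends on $s_j$, so $j\in F'\cup U'$. Rescaling $s_j$ leaves $R$ unchanged, and we show that it changes $R'$.

If $j\in U'$, replace $s_j$ by $\theta s_j$. The denominator of $R'$ is unchanged, while $s_{j'}^\top q_{F',U'}$ changes by $(\theta-1)s_{j'}^\top q_{F',\{j\}}$. By (G2), this is nonzero for $\theta\ne1$.

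If $j\in F'$, let $h$ be the vector in the span of the samples in $F'$ with $s_j^\top h=1$ and $s_k^\top h=0$ for $k\in F'\setminus\{j\}$. It is nonzero and does not depend on $s_{j'}$, so we may choose the data with $s_{j'}^\top h\ne0$. Replace $s_j$ by $s_j/\theta$, with $\theta\ne1$ close to $1$. The span is unchanged, and so is the nonzero numerator of $R'$. But $p_{F'}$ becomes $p_{F'}+(\theta-1)h$, so the denominator changes. In both cases we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(i) Assume (G1)--(G4), and let $v$ be feasible with $C>0$. The margin samples of fold $t$ satisfy $s_k^\top w^t=1$. By (G1), there are at most $n$ of them and they are linearly independent. Hence $B_E$ has full row rank.

In fold $t$, let $F$ and $U$ be the sets of training samples with $0<\alpha_k^t<C$ and $\alpha_k^t=C$, respectively. Then $P_Fw^t=p_F$ and $(I-P_F)w^t=Cq_{F,U}$, so
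\begin{equation}\label{path}
w^t=p_F+Cq_{F,U}.
\end{equation}
The sets $F$ and $U$ are not both empty, since $w^t=0$ gives $\xi^t\ge\one$ and hence $\alpha^t=C\one$.

Suppose that $j\in\mathcal V_t$ is a tie. Then $j\notin F\cup U$ and $s_j^\top p_F+Cs_j^\top q_{F,U}=0$. If $F$ were empty, we would have $U\ne\emptyset$ and $s_j^\top q_{F,U}=0$, contrary to (G2). So $F\ne\emptyset$ and $s_j^\top p_F\ne0$. It follows that $q_{F,U}\ne0$, and therefore $|F|<n$ and $U\ne\emptyset$. Thus $(j,F,U)$ is admissible and
\[
1/C=R_{j,F,U}.
\]
Each sample is validated in exactly one fold. By (G4), there is therefore at most one tie in all folds together.

Suppose that the fold of this tie has a margin sample $i\notin F$. Then $i\ne j$, and \eqref{path} gives $1/C=s_i^\top q_{F,U}/(1-s_i^\top p_F)$, contrary to (G3). So this fold contains no index of $\Lambda$. All numbers in Theorem \ref{thm:main}(ii)(b) then equal $s_j^\top p_F\ne0$. Hence NNAMCQ holds at $v$, with or without a tie, and so does MPEC-MFCQ-R.

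At $C=0$, NNAMCQ fails by Theorem \ref{thm:zero}. For $j\in\mathcal V_t$, the corresponding entry of $c=AB^\top\one$ is $s_j^\top q_{\emptyset,[N]\setminus\mathcal V_t}$, which is nonzero by (G2). By Theorem \ref{thm:zero}, MPEC-MFCQ-R holds at exactly one feasible point $v^0$ with $C=0$. For small $C>0$, the bounds $0\le\alpha\le C\one$ give $Bw<\one$. So there is exactly one feasible point with this $C$. It has $\alpha=C\one$, $\xi=\one-Bw$, $Aw=Cc$ and $z=(-Cc)_+$, and the same $\zeta$ as $v^0$. It tends to $v^0$ as $C\downarrow0$. This proves the statement about the closure.

\medskip
(ii) Consider the nonempty open set of data with $s_k^\top s_1>\|s_1\|^2>0$ for all $k\ne1$, and let $C=1/\|s_1\|^2$. In each of the $T-1$ folds that train on $s_1$, give $s_1$ the dual variable $C$ and all other samples the dual variable $0$. Then $w^t=Cs_1$, $s_1^\top w^t=1$ and $s_k^\top w^t>1$ for $k\ne1$, so the training constraints hold with $\xi^t=0$. In the remaining fold, take any dual solution and $\xi^t=(\one-B^tw^t)_+$. Finally, put $z=(-Aw)_+$, with $\zeta_j=1$ if $z_j>0$ and $\zeta_j=0$ otherwise. This point is feasible and has $|\Lambda|\ge T-1\ge2$. By Theorem \ref{thm:main}(i), MPEC-LICQ fails.
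\end{proof}

\begin{thebibliography}{99}

\bibitem{Bennett} Bennett KP, Hu J, Ji X, Kunapuli G, Pang JS. Model selection via bilevel optimization. IEEE International Joint Conference on Neural Networks. 2006; 1922--1929.

\bibitem{Kunapuli} Kunapuli G, Bennett KP, Hu J, Pang JS. Classification model selection via bilevel programming. Optimization Methods and Software. 2008; 23(4): 475--489.

\bibitem{LPR} Luo ZQ, Pang JS, Ralph D. Mathematical programs with equilibrium constraints. Cambridge University Press; 1996.

\bibitem{SS} Scheel H, Scholtes S. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Mathematics of Operations Research. 2000; 25(1): 1--22.

\bibitem{Ye} Ye JJ. Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. Journal of Mathematical Analysis and Applications. 2005; 307(1): 350--369.

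\bibitem{RaW} Ralph D, Wright SJ. Some properties of regularization and penalization schemes for MPECs. Optimization Methods and Software. 2004; 19(5): 527--556.

\bibitem{Ward} Ward S, Zemkoho A, Ahipasaoglu S. Mathematical programs with complementarity constraints and application to hyperparameter tuning for nonlinear support vector machines. arXiv:2504.13006, 2025.

\bibitem{LLZ22} Li Q, Li Z, Zemkoho A. Bilevel hyperparameter optimization for support vector classification: theoretical analysis and a solution method. Mathematical Methods of Operations Research. 2022; 96(3): 315--350.

\bibitem{Qian} Qian Y, Li Q, Zemkoho A. Global relaxation-based LP-Newton method for multiple hyperparameter selection in support vector classification with feature selection. arXiv:2312.10848, 2023.

\bibitem{Coniglio} Coniglio S, Dunn A, Li Q, Zemkoho A. Bilevel hyperparameter optimization for nonlinear support vector machines. Optimization Online, 2023.

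\bibitem{LLZ} Li J, Li Q, Zemkoho A. On constraint qualifications for MPECs with applications to bilevel hyperparameter optimization for machine learning. arXiv:2508.12850, 2025.

\bibitem{RW} Rockafellar RT, Wets RJB. Variational analysis. Springer; 1998.

\bibitem{Kyp} Kyparisis J. On uniqueness of Kuhn--Tucker multipliers in nonlinear programming. Mathematical Programming. 1985; 32: 242--246.

\bibitem{GY} Gfrerer H, Ye JJ. New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. SIAM Journal on Optimization. 2017; 27(2): 842--865. Numbering as in arXiv:1611.07891.

\bibitem{DR} Dontchev AL, Rockafellar RT. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM Journal on Optimization. 1996; 6(4): 1087--1105.

\bibitem{KK} Klatte D, Kummer B. Aubin property and uniqueness of solutions in cone constrained optimization. Mathematical Methods of Operations Research. 2013; 77: 291--304.

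\bibitem{Rob} Robinson SM. Normal maps induced by linear transformations. Mathematics of Operations Research. 1992; 17(3): 691--714.

\bibitem{Rohn} Rohn J. Systems of linear interval equations. Linear Algebra and its Applications. 1989; 126: 39--78.

\bibitem{Coxson} Coxson GE. The P-matrix problem is co-NP-complete. Mathematical Programming. 1994; 64: 173--178.

\bibitem{Jiang} Jiang X, He C, Hong M, Zhang S. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

\bibitem{GJ} Garey MR, Johnson DS. Computers and intractability. Freeman; 1979.

\bibitem{IPZ} Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? Journal of Computer and System Sciences. 2001; 63(4): 512--530.

\bibitem{Hastie} Hastie T, Rosset S, Tibshirani R, Zhu J. The entire regularization path for the support vector machine. Journal of Machine Learning Research. 2004; 5: 1391--1415.

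\end{thebibliography}
\end{document}
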